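\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bl}{\underline{\beta}}
\newcommand{\vol}{\mathrm{vol}}

\title{\bf Discount factors in series for region of attraction estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work concerns the use of several discount factors in semidefinite approximations of the region of attraction of an uncontrolled or closed-loop polynomial system. Korda, Henrion and Jones connect the corresponding Liouville equations in parallel, through one initial measure. We connect them in series, so that each occupation measure is the initial measure of the next equation. The program keeps its size and, with the factors in decreasing order, loses no certificate. Suppose that the region is bounded by an analytic repelling separatrix whose repulsion rate is constant along each of its trajectories, such as a hyperbolic limit cycle in the plane. Then one semidefinite program with $N$ factors and degree $d$ gives inner and outer approximations whose volume gap is exponentially small in $\min(N,d)$. No tuning is needed: the factors may lie anywhere in a fixed interval above the largest repulsion rate. For an explicit quartic system of this class, the parallel connection misses an area of at least $cd^{-13}$, whatever the number and values of the factors. On that system the threshold on the factors cannot be lowered and, for $N=d$, the exponent of the series rate is optimal up to a factor of order $\log d$.
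\end{abstract}

\section{Introduction}
The region of attraction (ROA) studied here consists of the states whose trajectories reach a target set, at an unspecified time, before they violate a state constraint. Occupation measures turn the computation of such sets into linear programs (LPs), which are approximated by semidefinite programs (SDPs)~\cite{roa,mci}. On an infinite horizon this involves a discount factor, which has no effect on the LP but does affect the SDPs. Korda, Henrion and Jones~\cite[Section~6.1]{source} therefore proposed to use several factors at once, with one Liouville equation for each and a shared initial measure. They expected this to accelerate convergence.

We call their construction the \emph{parallel} connection, and ask whether the same equations can be connected in a better way. In the \emph{series} connection, the occupation measure of each equation is fed to the next. This changes only the right-hand sides of the equations, but the gains of the individual factors now multiply.

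The contributions relative to earlier work are as follows.
\begin{itemize}
\item With the factors in decreasing order, the series connection contains every certificate of~\cite{source}, at the same degree and size (Theorem~\ref{thm:dom}).
\item Unlike in~\cite{source}, discount factors can replace degree. For each polynomial system there is one degree at which every state that enters the open target admissibly can be certified individually (Theorem~\ref{thm:fixed}).
\item If the ROA is bounded by an analytic repelling separatrix in the sense of Assumption~\ref{as:sep}, the near-optimal solutions of a single SDP enclose it with exponentially small volume error. The factors are arbitrary in a fixed interval above the largest repulsion rate. This is the main result (Theorem~\ref{thm:main}).
\item On an explicit system satisfying that assumption, no parallel connection converges faster than algebraically, even with arbitrarily many optimized factors. On the same system, the threshold in Theorem~\ref{thm:main} cannot be lowered and its rate is nearly optimal (Theorem~\ref{thm:lower}).
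\end{itemize}

The published rates known to us for dynamical moment and sum-of-squares (SOS) hierarchies are at best algebraic~\cite{rates,stl}, although exponential rates are available for some structured static problems~\cite{bach,hl}. We know of no published exponential rate for a convex ROA program with untuned parameters.

Chains of differential inequalities are not new. A single discounted inequality is an exponential barrier condition~\cite{kong,xue}, and two-stage combinations appear in~\cite{dai}. Our chain is a vector barrier certificate~\cite{sogokon} for the reversed flow, with a bidiagonal comparison matrix. It is also related to higher-order Lyapunov conditions~\cite{ahmadi} and to nested ranking functions~\cite{leike}. On the side of measures it amounts to replacing a horizon by a sum of exponential times, as in~\cite{carr}. What we add is the comparison with the parallel connection and the upper and lower bounds. The passage from analytic to polynomial sums of squares follows an idea used in~\cite{bach} and~\cite[Lemma~3.2]{zhao}.

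Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:occ} describes the two connections. Section~\ref{sec:inner} compares their inner approximations, Section~\ref{sec:two} proves exponential convergence, and Section~\ref{sec:lower} proves the lower bounds.

\subsection{Notation}
For a set $S=\{x: g_1(x)\ge0,\ldots,g_k(x)\ge 0\}$ with given polynomial generators, $Q_d(S)$ is the cone of polynomials $s_0+\sum_i s_ig_i$ in which each $s_i$ is SOS and each term has degree at most $d$. Analytic means real analytic. The letters $c$ and $C$ denote positive constants that may change from line to line. We use two classical inequalities for a polynomial $P$ of degree at most $d$ with $|P|\le1$ on $[-1,1]$: Markov's inequality $|P'|\le d^2$ on $[-1,1]$, and Chebyshev's inequality $|P(t)|\le(2|t|)^d$ for $|t|\ge1$.

\section{Problem description}\label{sec:problem}
Let $f$ be a polynomial vector field on $\R^n$, for instance the closed loop obtained with a polynomial controller. Write $\Phi_t$ for the flow of $\dot x=f(x)$ and put $\Lf v=\nabla v\cdot f$. The constraint set and the target are $X=\{g_X>0\}$ and $X_T=\{g_T>0\}$, with $g_X$ and $g_T$ polynomial. The following holds throughout.

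\begin{assumption}
The set $\{g_X\ge0\}$ lies in a ball $\{|x|\le R\}$, and $\{g_T\ge0\}\subset X$.
\end{assumption}

We work on the compact set
\[
K=\{x: g_X\ge0,\ -g_T\ge0,\ R^2-|x|^2\ge0\},
\]
which has two disjoint exit sets
\[
E_+=K\cap\{-g_X\ge0\},\qquad E_-=K\cap\{g_T\ge0\}.
\]
One may add the generator $-\Lf g_X$ to $E_+$, which discards the boundary points where the flow strictly enters $X$. All results hold for both choices. Constraints on an empty exit set are omitted.

For $x\in K$ let $\tau(x)\in[0,\infty]$ be the first time at which $\Phi_t(x)\in E_+\cup E_-$. The trajectory stays in $K$ up to that time. Define
\[
X_0=\{x\in K:\tau<\infty,\ \Phi_{\tau}(x)\in E_-\},\qquad
X_+=\{x\in K:\tau<\infty,\ \Phi_{\tau}(x)\in E_+\}.
\]
Thus $X_0$ is the part in $K$ of the ROA of $\{g_T\ge0\}$. This is the set to be approximated.

\section{Occupation measures}\label{sec:occ}
Let $\nu$ be a finite measure carried by $K\setminus X_0$ and let $\beta>0$. The normalized discounted occupation measure and the final measure of $\nu$ are
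\[
\mu(A)=\int\!\!\int_0^{\tau(x)}\beta e^{-\beta t}\,\mathbb I_A(\Phi_t x)\,dt\,d\nu(x),\qquad
\mu_T(A)=\int_{\{\tau<\infty\}} e^{-\beta\tau}\,\mathbb I_A(\Phi_{\tau}x)\,d\nu(x).
\]
They satisfy the discounted Liouville equation
\[
\int (v-\beta^{-1}\Lf v)\,d\mu+\int v\,d\mu_T=\int v\,d\nu\qquad\forall\, v\in C^1(\R^n).
\]
Given $\bb=(\beta_1,\ldots,\beta_N)$ with positive entries, the LP of~\cite{source} contains $N$ such equations, all with $\nu=\mu^0$. However, $\mu$ is itself carried by $K\setminus X_0$, so it can serve as an initial measure. This suggests the constraints
\begin{equation}\label{eq:primal}
\int (v-\beta_j^{-1}\Lf v)\,d\mu^j+\int v\,d\mu_T^j=\int v\,d\mu^{j-1},\qquad j=1,\ldots,N,
\end{equation}
on nonnegative measures $\mu^j$ on $K$ and $\mu_T^j$ on $E_+$. Here $\mu^j$ describes the surviving states after $j$ independent exponential waiting times. Our proofs use only the duals of these constraints.

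\section{Inner approximations}\label{sec:inner}
The \emph{parallel cone} $\mathcal P_d(\bb)$ consists of the sums $v=u_1+\dots+u_N$ with
\begin{equation}\label{eq:par}
\beta_iu_i-\Lf u_i\in Q_d(K),\qquad u_i\in Q_d(E_+),\qquad i=1,\ldots,N.
\end{equation}
The SDP of~\cite{source} selects an element $v$ of this cone and returns $\{v<0\}$.

Dualizing~(\ref{eq:primal}) gives instead \emph{chains} of polynomials $v_1,\ldots,v_N$ with $v_{N+1}=0$ and
\begin{equation}\label{eq:ser}
v_j-\beta_j^{-1}\Lf v_j-v_{j+1}\in Q_d(K),\qquad v_j\in Q_d(E_+),\qquad j=1,\ldots,N.
\end{equation}
The \emph{series cone} $\mathcal S^+_d(\bb)$ consists of the first elements $v_1$ of these chains. Both (\ref{eq:par}) and (\ref{eq:ser}) involve $N$ polynomials of degree at most $d$ and $2N$ SOS constraints of the same sizes.

Two simple facts will be used. A chain can be lengthened by appending zeros. It is also enough to have $v_{N+1}\in Q_d(K)$, since $v_{N+1}$ can then be replaced by zero.

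The next lemma shows that chains give inner approximations with an invariance property.

\begin{lemma}\label{lem:sound}
For every chain and every $j$ we have $v_j\ge0$ and $\Lf v_j\le\beta_jv_j$ on $K\setminus X_0$. Hence, within $K$,
\[
\{v_1<0\}\subset\{\textstyle\min_jv_j<0\}\subset X_0 .
\]
Trajectories starting in the middle set stay in it until they reach $E_-$.
\end{lemma}
\begin{proof}
Along a trajectory in $K$,
\[
\tfrac{d}{dt}\big(e^{-\beta_jt}v_j\big)\le-\beta_je^{-\beta_jt}v_{j+1}.
\]
Suppose that $v_{j+1}\ge0$ on $K\setminus X_0$, which is true for $j=N$. Then $\Lf v_j\le\beta_jv_j$ there. A trajectory starting in $K\setminus X_0$ remains in this set up to time $\tau$, so $e^{-\beta_jt}v_j$ is nonincreasing along it. Its final value is nonnegative if $\tau<\infty$, and its limit is zero if $\tau=\infty$. Thus $v_j\ge0$ on $K\setminus X_0$, which completes the induction.

The same induction shows that if all $v_j$ are nonnegative at some time $t\le\tau$, then they are nonnegative at all earlier times. This is the last claim.
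\end{proof}

Passing to the series connection loses nothing.

\begin{theorem}\label{thm:dom}
If $\beta_1\ge\dots\ge\beta_N>0$, then $\mathcal P_d(\bb)\subset\mathcal S^+_d(\bb)$ for every $d$.
\end{theorem}
\begin{proof}
Given~(\ref{eq:par}), put $c_{ij}=\prod_{k<j}(1-\beta_i/\beta_k)$ and $v_j=\sum_ic_{ij}u_i$. The coefficient $c_{ij}$ is nonnegative for $j\le i$ and zero for $j>i$. Hence $v_1=\sum_iu_i$, $v_{N+1}=0$ and $v_j\in Q_d(E_+)$. Finally,
\[
v_j-\beta_j^{-1}\Lf v_j-v_{j+1}=\beta_j^{-1}\sum_ic_{ij}(\beta_iu_i-\Lf u_i)\in Q_d(K).
\]
\end{proof}

In particular, with the objective of~\cite{source}, the series SDP has an optimal value at least as good at every degree.

\subsection{Certificates of fixed degree}
A long chain can follow a trajectory, in the manner of the funnels of~\cite{funnels}. This gives the following result, in which the certificate depends on the state but the degree does not.

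\begin{theorem}\label{thm:fixed}
There is $d_0$, depending only on $f,g_X,g_T,R$, with the following property. Let $x_0\in K$ satisfy $\Phi_t(x_0)\in X$ on $[0,T]$ and $\Phi_T(x_0)\in X_T$. For all large $N$ and $\beta_1=\dots=\beta_N=N/T$, the cone $\mathcal S^+_{d_0}(\bb)$ contains a quadratic polynomial that is negative at $x_0$.
\end{theorem}
\begin{proof}
Write $z=x-y$, where $y$ is a parameter with $|y|\le R$. Consider a polynomial $p=\sum_{a,b}p_{ab}(x,y)z_az_b$. By~(\ref{eq:cube}) in Appendix~A, for a suitable constant $C$ the polynomials $C\pm p_{ab}(\cdot,y)$ have certificates on the ball of a degree independent of $y$. The identity
\[
2C(z_a^2+z_b^2)-4p_{ab}z_az_b=(C-p_{ab})(z_a+z_b)^2+(C+p_{ab})(z_a-z_b)^2
\]
then gives $M$ and $d_0$, independent of $y$, with $M|z|^2-p\in Q_{d_0}(K)$. Fix $M$ and $d_0$ that serve for $p=2z\cdot(f(x)-f(y))$ and for $p=(g(x)-g(y))^2$, $g\in\{g_X,g_T\}$. Expanding the squares shows that, for $\gamma>0$,
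\begin{equation}\label{eq:balls}
|x-y|^2-\gamma^2/M\in
\begin{cases}Q_{d_0}(E_+)&\text{if }g_X(y)\ge\gamma,\\ Q_{d_0}(K)&\text{if }g_T(y)\ge\gamma.\end{cases}
\end{equation}

Put $h=T/N$, $\theta=1-(M+1)h$, $y_j=\Phi_{(j-1)h}(x_0)$ and
\[
v_j=\theta^{j-1}|x-y_j|^2-jAh^2,\qquad j=1,\ldots,N+1.
\]
Let $z=x-y_j$, $\Delta=y_{j+1}-y_j=O(h)$ and $e=\theta\Delta-hf(y_j)=O(h^2)$. Then $v_j-h\Lf v_j-v_{j+1}$ equals
\[
\theta^{j-1}\Big[h\big(M|z|^2-2z\cdot(f(x)-f(y_j))\big)+h\big|z+\tfrac eh\big|^2-\tfrac{|e|^2}{h}-\theta|\Delta|^2\Big]+Ah^2 .
\]
This lies in $Q_{d_0}(K)$ for all large $N$, if $A$ is a sufficiently large constant.

As $N\to\infty$, we have $\theta^N\to e^{-(M+1)T}$ and $(N+1)Ah^2\to0$. So (\ref{eq:balls}) gives $v_j\in Q_{d_0}(E_+)$ and $v_{N+1}\in Q_{d_0}(K)$ for large $N$. Finally, $v_1(x_0)=-Ah^2<0$.
\end{proof}

\begin{remark}
The parallel connection lacks this property. A negative sum has a negative term. By the Tarski--Seidenberg theorem, the states certified by some $\mathcal P_d(\bb)$, with $d$ fixed and $N$, $\bb$ arbitrary, therefore form a semialgebraic set. The basin of the reversed Van der Pol oscillator is not semialgebraic, because the limit cycle is not algebraic~\cite{odani}.
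\end{remark}

\section{Simultaneous inner and outer approximations}\label{sec:two}
The objective in~\cite{source} approximates an indicator function by a polynomial. We avoid this slow step by running one chain for each exit set and forcing the two to agree. Let $\mathcal S_d^-(\bb)$ be defined by~(\ref{eq:ser}) with $E_-$ in place of $E_+$, and consider the SDP
\begin{equation}\label{eq:sdp}
\begin{array}{rcll}
\varepsilon^*_d(\bb)&=&\inf\limits_{v,\ \varepsilon\ge0}&\varepsilon\\
&&\mathrm{s.t.}&v\in\mathcal S_d^+(\bb),\quad v-1\in Q_d(E_+),\\
&&&\varepsilon-v\in\mathcal S_d^-(\bb),\quad \varepsilon-v-1\in Q_d(E_-).
\end{array}
\end{equation}
A feasible pair defines the sets $X^{\mathcal I}=\{x\in K:v<0\}$ and $X^{\mathcal O}=\{x\in K:v<\varepsilon\}$. The next lemma says that only states with a long lifetime remain undecided.

\begin{lemma}\label{lem:gap}
If $(v,\varepsilon)$ is feasible in~(\ref{eq:sdp}), then $X^{\mathcal I}\subset X_0\subset X^{\mathcal O}$, and $e^{-\beta_1\tau}\le\varepsilon$ on $X^{\mathcal O}\setminus X^{\mathcal I}$.
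\end{lemma}
\begin{proof}
Lemma~\ref{lem:sound} gives $X^{\mathcal I}\subset X_0$ and $\Lf v\le\beta_1v$ on $X_+$. Since $v\ge1$ on $E_+$, it follows that $v\ge e^{-\beta_1\tau}$ on $X_+$. Exchanging the exit sets gives $\varepsilon-v\ge e^{-\beta_1\tau}>0$ on $X_0$, so $X_0\subset X^{\mathcal O}$. These two inequalities give the last claim where $\tau<\infty$. It is trivial where $\tau=\infty$.
\end{proof}

\subsection{Exponential convergence}
The mechanism is visible for $\dot x=\lambda x$ on $[-1,1]$, with $E_\pm=\{\pm1\}$. If $\beta_j>\lambda>0$ and $\theta_j=1-\lambda/\beta_j$, the affine functions
\[
v_j=\theta_1\cdots\theta_{j-1}\,x+\theta_1\cdots\theta_N
\]
form a chain. It certifies all states $x<-\theta_1\cdots\theta_N$. The following assumption lets us imitate this construction.

\begin{assumption}\label{as:sep}
There are analytic functions $\psi,\ell,\zeta$ on a neighbourhood of $K$ such that
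\[
\Lf\psi=\ell\psi,\qquad \Lf\ell=\zeta\psi,\qquad \psi>0\text{ on }E_+,\qquad\psi<0\text{ on }E_- .
\]
The set $\Gamma=\{x\in K:\psi=0\}$ is nonempty, and on it $\ell>0$ and $\nabla\psi\ne0$. Every trajectory that stays in $K$ for all $t\ge0$ lies in $\Gamma$.
\end{assumption}

Then $X_0=\{x\in K:\psi<0\}$. The function $\ell$ is the rate at which the separatrix $\Gamma$ repels. It is constant along each trajectory in $\Gamma$, but may differ between trajectories. We put $\lambda^*=\max_\Gamma\ell$. The program~(\ref{eq:sdp}) uses none of $\psi,\ell,\zeta$.

Appendix~B verifies the assumption for smooth separatrices formed by the stable manifolds of finitely many hyperbolic equilibria or periodic orbits with one unstable direction. No nonresonance condition is needed. One example is the reversed Van der Pol oscillator, with $X$ a disc containing the limit cycle and $X_T$ a small disc around the origin.

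\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:sep} hold and let $\lambda^*<\bl\le\bar\beta<\infty$. There are $c,C,d_0>0$ such that, for all $d\ge d_0$, $N\ge1$ and $\bb\in[\bl,\bar\beta]^N$,
\[
\varepsilon_d^*(\bb)\le Ce^{-c\min(N,d)} .
\]
Moreover, every feasible pair of~(\ref{eq:sdp}) with $\varepsilon\le\varepsilon_d^*(\bb)+e^{-d}$ satisfies
\[
X^{\mathcal I}\subset X_0\subset X^{\mathcal O},\qquad \vol(X^{\mathcal O}\setminus X^{\mathcal I})\le Ce^{-c\min(N,d)} .
\]
\end{theorem}

For a fixed system of this class, a volume gap $\delta$ is therefore reached by one SDP of size polynomial in $\log(1/\delta)$.

The proof needs two lemmas. The first extends the repulsion rate from $\Gamma$ to $K$ so that it increases along trajectories on one side of $\Gamma$ and decreases on the other.

\begin{lemma}\label{lem:rate}
Under the hypotheses of Theorem~\ref{thm:main}, the functions in Assumption~\ref{as:sep} can be chosen so that $0<\ell<\bl$ on $K$ and $\pm\psi\ge2$ on $E_\pm$. For such a choice there are analytic functions $\Lambda,a_1,a_2$ near $K$ with
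\[
0<\Lambda<\bl,\qquad(\Lambda-\ell)\psi=a_1^2,\qquad\psi\,\Lf\Lambda=a_2^2 .
\]
\end{lemma}
\begin{proof}
We first claim that $2\ell+\Lf p>0$ on $K$ for some polynomial $p$. Otherwise the affine space $\{2\ell+\Lf p\}$ can be separated from the open cone of positive functions in $C(K)$. This gives a probability measure $\nu$ on $K$ with $\int\ell\,d\nu\le0$ and $\int\Lf p\,d\nu=0$ for all polynomials $p$. By density, the latter holds for all $p\in C^1$. Cut off $f$ outside a neighbourhood of $K$ so that the flow is complete. Applying the identity to $p\circ\Phi_t$ shows that $\nu$ is invariant. Its support is then an invariant subset of $K$, so it lies in $\Gamma$, where $\ell>0$. This is a contradiction.

The operator $\Lf$ maps analytic multiples of $\psi$ to analytic multiples of $\psi$. If $u$ is such a multiple, replacing $(\psi,\ell)$ by $(\psi e^u,\ell+\Lf u)$ therefore preserves Assumption~\ref{as:sep} and the values of $\ell$ on $\Gamma$.

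First take $u=A\psi^2e^p$. The new rate is $\ell+A\psi^2e^p(2\ell+\Lf p)$, which is positive on $K$ for large $A$. Starting from the new pair, take $u=-\frac12\log(1+A'\psi^2)$. The rate becomes $\ell/(1+A'\psi^2)$, whose maximum on $K$ tends to $\lambda^*$ as $A'\to\infty$. Finally multiply $\psi$ by a large constant. This proves the first assertion.

For $M>0$ define $\Lambda\in(0,\bl)$ by
\[
\frac{\Lambda}{\bl-\Lambda}=\frac{\ell}{\bl-\ell}\,e^{M\psi}.
\]
Solving for $\Lambda$, and taking logarithmic derivatives, gives
\[
\Lambda-\ell=\frac{\ell(\bl-\ell)(e^{M\psi}-1)}{\bl-\ell+\ell e^{M\psi}},\qquad
\frac{\bl\,\Lf\Lambda}{\Lambda(\bl-\Lambda)}=\psi\Big(\frac{\bl\,\zeta}{\ell(\bl-\ell)}+M\ell\Big).
\]
For large $M$, both $(\Lambda-\ell)\psi$ and $\psi\Lf\Lambda$ equal $\psi^2$ times a positive analytic function near $K$. Hence they are squares of analytic functions.
\end{proof}

For an open set $U\subset\mathbb C^n$, let $\mathcal H(U)$ denote the bounded holomorphic functions on $U$ that are real on $U\cap\R^n$. We use the Bernstein--Walsh--Siciak theorem~\cite{levenberg} in the following form.\footnote{A real compact set is polynomially convex, so it has a polynomially convex compact neighbourhood in $U$. Apply the theorem there, use Cauchy's estimates for the gradient, and take real parts. Uniformity in $F$ follows from the uniform boundedness principle.} If $S\subset U\cap\R^n$ is compact, there are a complex neighbourhood $U'\subset U$ of $S$ and constants $C$ and $\rho<1$ such that, for every $F\in\mathcal H(U)$ and every $m$, some real polynomial $p$ of degree at most $m$ satisfies
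\begin{equation}\label{eq:bws}
|F-p|+|\nabla F-\nabla p|\le C\rho^m\sup\nolimits_U|F|\qquad\text{on }U'\cap\R^n .
\end{equation}

The second lemma, proved in Appendix~A, turns analytic sums of squares into polynomial certificates. It needs analyticity only on an arbitrarily thin neighbourhood of the set.

\begin{lemma}\label{lem:sos}
Let $S$ be one of $K,E_+,E_-$, let $U$ be a complex neighbourhood of $S$, and let $B>0$ and $0<\rho<1$. There are $L\in\mathbb N$ and $c>0$ such that the following holds for all $m\ge1$. Suppose that $p$ is a real polynomial of degree at most $2m$, that $H_1,\ldots,H_k\in\mathcal H(U)$ are bounded by $B$, that $k\le m$, and that $|p-\sum_iH_i^2|\le B\rho^m$ on $U\cap\R^n$. Then $p+Le^{-cm}\in Q_{Lm}(S)$.
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
All constants below are independent of $N$, $d$ and $\bb$.

\emph{An analytic chain.} With the functions of Lemma~\ref{lem:rate}, put
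\[
\theta_k=1-\Lambda/\beta_k,\qquad F_j=\psi\prod_{k<j}\theta_k .
\]
The product rule gives
\begin{equation}\label{eq:key}
F_j-\beta_j^{-1}\Lf F_j-F_{j+1}
=\frac{a_1^2}{\beta_j}\prod_{k<j}\theta_k+\sum_{k<j}\frac{a_2^2}{\beta_j\beta_k}\prod_{i<j,\ i\ne k}\theta_i .
\end{equation}
Choose a complex neighbourhood $U$ of $K$ such that $\psi,\Lambda,a_1,a_2\in\mathcal H(U)$ and $\Lambda(U)$ is relatively compact in the disc $|z-\bl/2|<\bl/2$. All the $\theta_k$ then take their values in a fixed compact subset of the disc $|z-\frac12|<\frac12$. So they have holomorphic square roots, and $|\theta_k|\le\vartheta$ on $U$ for some $\vartheta<1$. In particular, the $F_j$ are uniformly bounded on $U$.

We obtain three representations by squares of uniformly bounded holomorphic functions:
\begin{itemize}
\item the right-hand side of~(\ref{eq:key}) is a sum of $j$ squares on $U$;
\item $F_j$ and $F_1-1$ are squares on the neighbourhood $U\cap\{\mathrm{Re}\,\psi>3/2\}$ of $E_+$;
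\item $F_{J+1}+\omega_J$ is a square on $U$ for $\omega_J=2\vartheta^J\sup_U|\psi|$, since its real part is positive.
\end{itemize}

\emph{A polynomial chain.} Let $m\ge\max(1,\deg f)$ and $J=\min(N,m)$. For $j\le J+1$, let $p_j$ be the approximation~(\ref{eq:bws}) of $F_j$ of degree at most $m$. Apply Lemma~\ref{lem:sos} to the three representations, restricted to $U'$. With $\delta=Le^{-cm}$ we get, for $j\le J$,
\[
p_j-\beta_j^{-1}\Lf p_j-p_{j+1}+\delta\in Q_{Lm}(K),\qquad p_{J+1}+\omega_J+\delta\in Q_{Lm}(K),
\]
\[
p_j+\delta\in Q_{Lm}(E_+),\qquad p_1-1+\delta\in Q_{Lm}(E_+).
\]
Take $m=\lfloor d/L\rfloor$, which is admissible for $d\ge d_0$. The polynomials
\[
v_j=p_j+\omega_J+(J+2-j)\delta
\]
satisfy~(\ref{eq:ser}) for $j\le J$, and $v_{J+1}\in Q_d(K)$. Thus, with $\varepsilon_+=\omega_J+(J+1)\delta$,
\[
p_1+\varepsilon_+\in\mathcal S_d^+(\bb),\qquad p_1+\varepsilon_+-1\in Q_d(E_+),\qquad \varepsilon_+\le Ce^{-c\min(N,d)}.
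\]

The same construction applies to $-\psi$ with the exit sets exchanged. It uses its own function $\Lambda$, and we may take $-p_1$ as the approximation of $-\psi$. This gives the corresponding statements for $-p_1+\varepsilon_-$, $\mathcal S_d^-(\bb)$ and $E_-$. Therefore $v=p_1+\varepsilon_+$ and $\varepsilon=\varepsilon_++\varepsilon_-$ are feasible in~(\ref{eq:sdp}), which proves the first bound.

\emph{The volume gap.} Let $\ell_0=\min_K\ell>0$. From $\Lf\psi=\ell\psi$ we get $|\psi(x)|\le e^{-\ell_0\tau(x)}\max_K|\psi|$. By Lemma~\ref{lem:gap}, any feasible pair with $\varepsilon\le1$ satisfies $|\psi|\le C\varepsilon^{\ell_0/\bar\beta}$ on $X^{\mathcal O}\setminus X^{\mathcal I}$. Since $\nabla\psi\neq0$ on $\Gamma$, we have $\vol\{x\in K:|\psi|\le s\}\le Cs$. Hence
\[
\vol(X^{\mathcal O}\setminus X^{\mathcal I})\le C\varepsilon^{\ell_0/\bar\beta}.
\]
This also holds for $\varepsilon>1$ once $C\ge\vol K$. The second bound follows from the first.\hfill$\Box$

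\section{Choice of the discount factors}\label{sec:lower}
We now show that no choice of factors gives the parallel connection the rate of Theorem~\ref{thm:main}. Consider the planar system
\begin{equation}\label{eq:ex}
\dot x=(3+x_1)(|x|^2-1)\,x,\qquad g_X=4-|x|^2,\qquad g_T=\tfrac14-|x|^2 .
\end{equation}
Here $X_0=\{\frac12\le|x|<1\}$. Assumption~\ref{as:sep} holds with $\psi=|x|^2-1$, $\ell=2|x|^2(3+x_1)$ and $\lambda^*=8$. Write $\mathrm{err}(v)=\vol\{x\in X_0:v(x)\ge0\}$ for the area missed by a certificate. With $N=d$ and, say, all $\beta_j=9$, Theorem~\ref{thm:main} gives $\mathrm{err}(v)\le Ce^{-cd}$.

The bounds below apply to all certificates, and hence to any objective function.

\begin{theorem}\label{thm:lower}
For the system~(\ref{eq:ex}) there is an absolute constant $c>0$ such that the following hold for all $d,N\ge1$ and $\bb\in(0,\infty)^N$.
\begin{itemize}
\item[(a)] Every $v\in\mathcal P_d(\bb)$ satisfies $\mathrm{err}(v)\ge c\max(N^{-4}d^{-5},\,d^{-13})$.
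\item[(b)] Every $v\in\mathcal S^+_d(\bb)$ satisfies $\mathrm{err}(v)\ge(cd^{-5})^N$.
\item[(c)] If $\beta_1<\lambda^*$, every $v\in\mathcal S^+_d(\bb)$ satisfies $\mathrm{err}(v)\ge c'd^{-2}$, where $c'>0$ depends only on $\beta_1$.
\end{itemize}
\end{theorem}

On the ray $x=(1+r)(\cos\varphi,\sin\varphi)$, $-\frac12\le r\le1$, the dynamics are $\dot r=r\kappa(r)$ with
\[
\kappa(r)=(3+(1+r)\cos\varphi)(1+r)(2+r),\qquad\lambda:=\kappa(0)=6+2\cos\varphi .
\]
The function $1/\kappa$ is positive and Lipschitz, uniformly in $\varphi$, and $\kappa\le8$ for $r\le0$. The next lemma bounds the gain from one discount factor on one ray.

\begin{lemma}\label{lem:ray}
There is an absolute constant $c_1\in(0,\frac14]$ with the following property. Let $0<\sigma\le\frac12$ and $\beta>0$, and let $\eta$ be the distance from $\beta/\lambda$ to the odd integers. Let $q$ be a polynomial of degree at most $d$ with $q(1)\ge0$ and $r\kappa q'\le\beta q$ on $[-\sigma,1]$. Then $q\ge0$ on $[-c_1\eta^4d^{-5}\sigma,\,1]$.
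\end{lemma}
\begin{proof}
Along trajectories $e^{-\beta t}q$ is nonincreasing, so $q\ge0$ on $[0,1]$. Suppose that $q(-\delta)<0$ with $0<\delta\le c_1\eta^4d^{-5}\sigma$. Then $q<0$ on $[-\sigma,-\delta]$, and there $|q|$ grows along the flow at rate at least $\beta$.

The passage from $-\sigma/2$ to $-\sigma$ takes time at least $(\log2)/8$. Comparing $|q(-\sigma)|$ with the maximum of $|q|$ on $[-\sigma/2,-\sigma/4]$ by Chebyshev's inequality gives $2^{\beta/8}\le10^d$. Hence $\beta\le27d$.

Let $m$ be an even integer nearest to $\beta/\lambda$. Then $0\le m\le8d$ and $|\beta/\lambda-m|=1-\eta$. Put $s=c_2\eta\sigma/d$, where $c_2\le1$ is an absolute constant so small that $|\beta/\kappa(r)-m|\le1-\eta/2$ for $|r|\le s$. The Laurent polynomial $w(r)=q(r)/r^m$ has the sign of $q$ and satisfies
\begin{equation}\label{eq:w}
rw'\le(\beta/\kappa-m)\,w\le(1-\eta/2)|w|,\qquad0<|r|\le s .
\end{equation}

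Put $\rho=\sqrt{s\delta}$, $Y=\sqrt{s/\delta}$ and $y_0=\sqrt{8/\eta}$. Then
\begin{equation}\label{eq:Y}
Y\ge(c_2/c_1)^{1/2}d^2\eta^{-3/2},
\end{equation}
so $Y>y_0$ if $c_1$ is small. We combine the two sides of the separatrix by setting
\[
D(y)=w(\rho y)-w(-\rho/y).
\]
For $1\le y\le Y$ we have $D(y)=|w(\rho y)|+|w(-\rho/y)|>0$. Moreover, $yD'(y)$ is the sum of the values of $rw'$ at $r=\rho y$ and at $r=-\rho/y$. Thus (\ref{eq:w}) gives $yD'\le(1-\eta/2)D$ on $[1,Y]$.

The function $D$ is a linear combination of the functions $y^j-(-1/y)^j$ with $1\le j\le8d$. Each of these is $y+1/y$ times a polynomial of degree $j-1$ in $t=y-1/y$. Hence $D=(y+1/y)P(t)$ with $\deg P\le8d$, and
\[
\Big(y+\frac1y\Big)\frac{P'(t)}{P(t)}\le1-\frac\eta2-\frac{y^2-1}{y^2+1}\le-\frac\eta4,\qquad y_0\le y\le Y.
\]
So $P$ is positive and decreasing on the corresponding $t$-interval, whose length is at least $Y-y_0$. Markov's inequality at the left endpoint gives
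\[
\frac{\eta}{8y_0}\le\frac{2(8d)^2}{Y-y_0}.
\]
Therefore $Y\le Cd^2\eta^{-3/2}$ with an absolute constant $C$. This contradicts~(\ref{eq:Y}) for small $c_1$.
\end{proof}

The odd integers are real exceptions for the linearized flow $\dot r=\lambda r$, where $r^{\beta/\lambda}$ is then an exact certificate. In~(\ref{eq:ex}) the rate $\lambda$ varies with the ray, so each factor is close to exceptional only on a small set of rays.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:lower}:}
Let $I=[\pi/3,2\pi/3]$ and let $\eta_j(\varphi)$ be the distance from $\beta_j/\lambda$ to the odd integers. On $I$ the function $\beta_j/\lambda$ is at most $\beta_j/5$ and has derivative at least $\beta_j/30$. It comes within $\frac12$ of at most $\beta_j$ odd integers. Consequently
\begin{equation}\label{eq:angles}
|\{\varphi\in I:\eta_j(\varphi)\le t\}|\le60\,t
\end{equation}
for $t\le\frac12$, and trivially for larger $t$.

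(a) By~(\ref{eq:angles}), on at least half of $I$ all the $\eta_j$ exceed $|I|/(120N)$. On these rays, Lemma~\ref{lem:ray} with $\sigma=\frac12$ shows that every $u_i$ is nonnegative for $r\ge-cN^{-4}d^{-5}$. Integration in polar coordinates gives the first bound.

Polynomials of degree at most $d$ in two variables form a space of dimension at most $3d^2$. By Carath\'eodory's theorem for cones, $v$ is a nonnegative combination of at most $3d^2$ of the $u_i$. The first bound therefore also holds with $N$ replaced by $3d^2$.

(b) Fix a ray on which all $\eta_j$ are positive. Put $\sigma_{N+1}=\frac12$ and $\sigma_j=c_1\eta_j^4d^{-5}\sigma_{j+1}$. If $v_{j+1}\ge0$ on $[-\sigma_{j+1},1]$, then $\Lf v_j\le\beta_jv_j$ there, and Lemma~\ref{lem:ray} gives $v_j\ge0$ on $[-\sigma_j,1]$. By induction,
\[
\mathrm{err}(v)\ge\tfrac14(c_1d^{-5})^N\int_I\prod_j\eta_j^4\,d\varphi .
\]
By~(\ref{eq:angles}), the mean of $\log\eta_j$ over $I$ is bounded below by an absolute constant. Jensen's inequality then bounds the integral below by $c^N$.

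(c) Since $\beta_1<8$, there are an interval of angles around $0$ and numbers $s\in(0,1]$ and $\gamma\in(0,1)$ such that $\beta_1/\kappa\le\gamma$ on $[0,s]$. Let $q$ be the restriction of $v$ to one of these rays. Lemma~\ref{lem:sound} gives $q\ge0$ and $rq'\le\gamma q$ on $[0,s]$.

Put $\delta_0=(1-\gamma)^2s/(32d^2)$ and $r_0=2\delta_0/(1-\gamma)\le s/2$. Suppose that $q$ is negative somewhere in $[-\delta_0,0]$. Then $q=(r+\delta)P$ with $0\le\delta\le\delta_0$, where $P\not\equiv0$ and $P\ge0$ on $[0,s]$. On $[r_0,s]$ we have
\[
rP'\le\Big(\gamma-\frac{r}{r+\delta}\Big)P\le-\frac{1-\gamma}2P .
\]
Thus $|P|$ attains its maximum over $[r_0,s]$ at $r_0$. Markov's inequality gives $(1-\gamma)/(2r_0)\le4d^2/s$, whereas the left-hand side equals $8d^2/s$. Hence $q\ge0$ on $[-\delta_0,0]$, and integration over the angles completes the proof.\hfill$\Box$

\section{Conclusion}
Connecting discounted Liouville equations in series costs the same as connecting them in parallel, and with decreasing factors it is never worse. Under Assumption~\ref{as:sep}, any factors in a fixed interval above the repulsion rate give exponential convergence. The parallel connection cannot achieve this in general, even with optimized factors.

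The rate has been proved for the program~(\ref{eq:sdp}), not for the volume objective of~\cite{source}. It does not cover boundaries with corners or boundaries created by trajectories that graze the state constraint. For a controlled system the results concern a fixed closed loop, so only the inner approximation carries over to the controlled ROA. The constants depend on the system, and we have not tested the programs numerically.

\section*{Appendix A}
This appendix proves Lemma~\ref{lem:sos}. Rescale so that $R=1$ and let $Z=[-1,1]^n$. We start from the standard fact that
\begin{equation}\label{eq:cube}
2^n(k+1)^n\max\nolimits_Z|p|+p\in Q_{2k}(\{1-|x|^2\ge0\})\qquad\text{if }\deg p\le k .
\end{equation}
To see this, expand $p$ in products $T_\alpha=\prod_iT_{\alpha_i}(x_i)$ of Chebyshev polynomials. There are at most $(k+1)^n$ coefficients, each bounded by $2^n\max_Z|p|$. So it suffices to certify $1\pm T_\alpha$. We have
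\[
2(1\pm T_\alpha)=(1\pm T_\alpha)^2+\sum_i\big(1-T_{\alpha_i}(x_i)^2\big)\prod_{j<i}T_{\alpha_j}(x_j)^2 ,
\]
and $1-T_{\alpha_i}(x_i)^2$ is a square times $1-x_i^2=(1-|x|^2)+\sum_{j\ne i}x_j^2$. This proves~(\ref{eq:cube}).

Now let $p$ and $H_i$ be as in the lemma. Let $\tilde H_i$ be the approximations~(\ref{eq:bws}) of degree at most $m$, and put $r=p-\sum_i\tilde H_i^2$. Then $\deg r\le2m$. For some $c>0$, we have $|r|\le Ce^{-3cm}$ on a fixed real open neighbourhood $W$ of $S$. Since $W$ contains a small cube, Chebyshev's inequality in each variable gives $|r|\le Ce^{-3cm}C_0^m$ on $Z$, with $C_0$ depending only on $W$.

By the Weierstrass theorem there is a polynomial $\chi$, independent of $m$, such that
\[
\chi>1\text{ on }S,\qquad|\chi|\le e^c\text{ on }Z,\qquad|\chi|\le1/C_0\text{ on }Z\setminus W .
\]
Then $|\chi^mr|\le Ce^{-2cm}$ on all of $Z$. For a sufficiently large constant $L$ and $\delta=Le^{-cm}$, (\ref{eq:cube}) gives
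\[
\delta^2-\chi^{2m}r^2\in Q_{Lm}(S).
\]

Putinar's theorem~\cite{putinar} states that, when the generators include a ball constraint, every polynomial positive on $S$ lies in some $Q_k(S)$. We apply it once, to $\chi^2-1$. After enlarging $L$,
\[
\chi^{2m}r^2-r^2=(\chi^2-1)\sum_{j=0}^{m-1}(\chi^jr)^2\in Q_{Lm}(S).
\]
Adding the last two displays gives $\delta^2-r^2\in Q_{Lm}(S)$. Since $2\delta(\delta+r)=(\delta+r)^2+\delta^2-r^2$, we obtain $\delta+r\in Q_{Lm}(S)$. Adding $\sum_i\tilde H_i^2$ proves the lemma.

\section*{Appendix B}
This appendix gives a geometric criterion for Assumption~\ref{as:sep}.

\begin{proposition}
Let $\Omega\supset K$ be open and let $\psi_0\in C^1(\Omega)$ satisfy $\pm\psi_0>0$ on $E_\pm$ and $\nabla\psi_0\ne0$ on $\Sigma=\{\psi_0=0\}$. Suppose that:
\begin{itemize}
\item $\Sigma$ is positively invariant and contains every trajectory that stays in $K$ for all $t\ge0$;
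\item $\Sigma$ is the part in $\Omega$ of the union of the stable manifolds of hyperbolic equilibria or periodic orbits $\gamma_1,\ldots,\gamma_k\subset K$, $k\ge1$, each with exactly one unstable direction.
\end{itemize}
Then Assumption~\ref{as:sep} holds with $\lambda^*=\max_i\lambda_i$, where $\lambda_i$ is the unstable eigenvalue or Floquet exponent of $\gamma_i$.
\end{proposition}
\begin{proof}
We use two consequences of Cartan's Theorem~B for open subsets of $\R^n$~\cite{cartan}. Every additive cocycle of analytic functions is a coboundary, and every analytic function on a closed analytic submanifold extends analytically.

The stable manifolds are injectively immersed analytic hypersurfaces. Their parts $\Sigma_i$ in $\Omega$ are disjoint, and they are open in $\Sigma$ by invariance of domain. So $\Sigma$ is a closed analytic hypersurface of $\Omega$.

Choose local analytic defining functions $\psi_\alpha$ of $\Sigma$ with the sign of $\psi_0$, taking $\pm1$ away from $\Sigma$. The cocycle $\log(\psi_\alpha/\psi_{\alpha'})$ has the form $u_\alpha-u_{\alpha'}$. Hence the functions $\psi_\alpha e^{-u_\alpha}$ glue to an analytic defining function $\psi_1$ on $\Omega$. Since $f$ is tangent to $\Sigma$, we have $\Lf\psi_1=\ell_1\psi_1$ with $\ell_1$ analytic. Replacing $\psi_1$ by $\psi_1e^u$ replaces $\ell_1$ by $\ell_1+\Lf u$.

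The time average of $\ell_1$ on $\gamma_i$ is the exponent normal to $\Sigma$, which is $\lambda_i$. On a periodic orbit we can therefore solve $\Lf u=\lambda_i-\ell_1$ by integration. Extending $u$ to $\Omega$, we may assume that $\ell_1=\lambda_i$ on every $\gamma_i$. Now define
\[
u(x)=\int_0^\infty\big(\ell_1(\Phi_tx)-\lambda_i\big)\,dt,\qquad x\in\Sigma_i .
\]

To see that $u$ is analytic, consider the time-one map on $\Sigma_i$ if $\gamma_i$ is an equilibrium, or the return map on an analytic section of $\Sigma_i$ if it is periodic. In a suitable norm this map contracts a complex neighbourhood of its fixed point. The integral over one step is holomorphic and vanishes at the fixed point, so the series of these integrals converges geometrically on that neighbourhood. The flow then carries analyticity to all of $\Sigma_i$.

We have $\Lf u=\lambda_i-\ell_1$ on $\Sigma_i$. Extend $u$ analytically to $\Omega$ and put $\psi=\psi_1e^u$ and $\ell=\ell_1+\Lf u$. Then $\ell=\lambda_i$ on $\Sigma_i$. So $\Lf\ell$ vanishes on $\Sigma$ and is an analytic multiple of $\psi$. The remaining requirements are part of the hypotheses.
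\end{proof}

\end{document}
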